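# Existence of weakly efficient solutions of invex problems and the fixed point property

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the kernel of an invex vector optimization problem guarantees a weakly efficient solution, with no convexity or weak lower semicontinuity of the objective. Let $K$ be a nonempty closed bounded convex subset of a Banach space. Call $\eta$ a $k$-kernel if every map $y\mapsto y+\eta(x,y)$ sends $K$ into $K$ and is $k$-Lipschitz; the kernel $x-y$ of convex functions has $k=0$. We prove that all nonsmooth cone-invex problems on $K$ with a $k$-kernel have a weakly efficient solution if and only if $K$ is weakly compact (for $k<1$), weakly compact with the fixed point property for nonexpansive maps (for $k=1$), or norm compact (for $k>1$). The counterexamples for $k>1$ have Lipschitz kernels that vanish on the diagonal.

*Keywords:* Vector optimization; Nonsmooth analysis; Invexity; Nonexpansive maps; Weak compactness

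## 1. Introduction

A continuous convex function attains its minimum on a weakly compact convex set. Invexity replaces the vector $x-y$ in the gradient inequality by a kernel $\eta(x,y)$. This preserves the sufficiency of first order conditions, but not the weak lower semicontinuity on which the existence theorem rests.

Existence results in infinite dimensions have therefore needed further hypotheses. Chen and Craven [6] treated differentiable vector problems by means of a variational-like inequality. Santos, Rojas-Medar, Ruiz-Garzón and Rufián-Lizana [17, Theorem 9] treated nonsmooth cone-invex functions $f$ on a closed bounded convex subset $K$ of a reflexive space. They assume that $\eta$ is continuous, that $\eta(x,x)=0$, and that the sets

$$\Phi(x,\omega^*)=\{y\in K:(\omega^*\circ f)^0(x;\eta(y,x))<0\}$$

are convex for all nonzero positive functionals $\omega^*$. These assumptions make every $\omega^*\circ f$ quasiconvex, and so restore weak lower semicontinuity (Remark 4). More recently, Nishioka [15] studied, in $\mathbb R^n$, how the form of the kernel determines subclasses of invex functions.

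Here we study the problem

$$\text{Minimize } f(x)\quad\text{subject to } x\in K, \tag{P}$$

in the sense of weak efficiency. Our question is how far the kernel may depart from $x-y$ before existence is lost, if nothing is assumed about the sets $\Phi$. We measure the departure by the Lipschitz constant $k$ of $y\mapsto\eta(x,y)-(x-y)$, and we require no regularity in $x$.

Let $K$ be a closed bounded convex subset of any Banach space, and consider kernels with $y+\eta(x,y)\in K$. We show that all cone-invex problems with constant $k$ are solvable exactly in the following cases (Theorem 15).

1. $k<1$ and $K$ is weakly compact.
2. $k=1$, $K$ is weakly compact, and every nonexpansive map $K\to K$ has a fixed point.
3. $k>1$ and $K$ is norm compact.

In cases 1 and 3 the answer is unchanged if the kernels are also required to be Lipschitz and to vanish on the diagonal.

The fixed point property in case 2 holds in uniformly convex spaces, by Browder [4], and fails for some weakly compact convex sets, by Alspach [1]. A recent preprint [16] establishes it in all reflexive spaces; we use that result only for the endpoint in Corollary 16. Case 3 is a counterpart of the theorem of Lin and Sternfeld [13] that noncompact closed convex sets carry Lipschitz self-maps without fixed points. Their theorem provides a map, whereas we need an objective function and a kernel.

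Several ideas in the proofs have earlier sources. Pointwise weak limits of nonexpansive maps were used by Bruck [5]. The supremum in Theorem 11 is modelled on converse Lyapunov theorems [18]. Escape along an infinite polygonal path goes back to Klee [12], and Azagra and Jiménez-Sevilla [3] used infinite tubes to remove critical points.

Section 2 contains the definitions and the known facts that we need. Section 3 treats $k\le1$. Section 4 treats $k>1$ and completes the classification.

## 2. Preliminaries

Throughout, $X$ and $Y\neq\{0\}$ are real Banach spaces, $K\subset X$ is nonempty and closed, and $P\subset Y$ is a closed pointed convex cone with nonempty interior. Its dual cone is $P^*$. Objective functions are defined on an open set containing $K$. We write $t^+=\max\{t,0\}$.

A point $y\in K$ is a *weakly efficient solution* of (P) if no $x\in K$ satisfies $f(y)-f(x)\in\operatorname{int}P$. It is *efficient* if no $x\in K$ satisfies $f(y)-f(x)\in P\setminus\{0\}$.

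For a locally Lipschitz real function $\theta$, Clarke's directional derivative is

$$\theta^0(y;v)=\limsup_{u\to y,\ t\downarrow0}\frac{\theta(u+tv)-\theta(u)}{t}.$$

Clarke's tangent cone to $K$ at $y$ is denoted by $T_K(y)$.

**Proposition 1** [7]. *The following hold for locally Lipschitz real functions.*

1. *$\theta^0(y;\cdot)$ is sublinear and continuous, and $(\theta_1+\theta_2)^0\le\theta_1^0+\theta_2^0$.*
2. *If $\theta$ is convex, then $\theta^0(y;z-y)\le\theta(z)-\theta(y)$.*
3. *If $\psi$ is $C^1$ and nondecreasing, then $(\psi\circ\theta)^0(y;v)=\psi'(\theta(y))\,\theta^0(y;v)$.*
4. *If $\theta$ is, near $y$, the maximum of finitely many $C^1$ functions $\theta_i$, then $\theta^0(y;v)=\max\{\theta_i'(y)v:\theta_i(y)=\theta(y)\}$.*

*Moreover, $T_K(y)$ is a closed convex cone, and $\operatorname{dist}(y+tv,K)=o(t)$ as $t\downarrow0$ for $v\in T_K(y)$. If $K$ is convex, then $K-y\subset T_K(y)$.*

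**Definition 2** (see [17]). A *kernel* on $K$ is a map $\eta:K\times K\to X$ with $\eta(x,y)\in T_K(y)$. A real function $\theta$ is *invex* with respect to $\eta$ if it is locally Lipschitz and

$$\theta^0(y;\eta(x,y))\le\theta(x)-\theta(y)\qquad(x,y\in K).$$

A function $f$ with values in $Y$ is *$P$-invex* with respect to $\eta$ if $\omega^*\circ f$ is invex with respect to $\eta$ for every $\omega^*\in P^*$.

**Definition 3.** Let $k\ge0$. A kernel satisfies *condition* $(L_k)$ if

$$\|(y+\eta(x,y))-(z+\eta(x,z))\|\le k\|y-z\|\qquad(x,y,z\in K).$$

When $K$ is convex, a *$k$-kernel* is a kernel satisfying $(L_k)$ and $y+\eta(x,y)\in K$ for all $x,y\in K$.

The last requirement says that $K$ is an invex set with respect to $\eta$. We say that $K$ has the *fixed point property* if every nonexpansive map $K\to K$ has a fixed point.

**Remark 4.** Suppose that $f$ is $P$-invex on a convex set $K$, that $\eta(x,x)=0$, and that the sets $\Phi(x,\omega^*)$ are convex. Put $\theta=\omega^*\circ f$. If $a,b\in K$, $x\in[a,b]$ and $\theta(a),\theta(b)<\theta(x)$, then invexity gives $a,b\in\Phi(x,\omega^*)$. Hence $x\in\Phi(x,\omega^*)$, which contradicts $\eta(x,x)=0$. So $\theta$ is quasiconvex on $K$. Being continuous, it is weakly lower semicontinuous there.

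No positive value of $k$ has this effect.

**Example 5.** Let $K=\{(u,t)\in\ell_2\times\mathbb R:\|u\|\le1,\ |t|\le1\}$ and $0<\varepsilon\le1/4$. For $y=(u,t)$ and $x=(u',t')$, define

$$y+\eta(x,y)=\big(u',\ \max\{t'-\varepsilon\|u-u'\|^2,-1\}\big).$$

This is a $4\varepsilon$-kernel with $\eta(x,x)=0$. For $q(u,t)=t-\varepsilon\|u\|^2$ we have

$$q(y)+q'(y)\eta(x,y)=\max\{q(x),\,-1+\varepsilon\|u-u'\|^2-\varepsilon\|u'\|^2\}\le q(x)^+.$$

By Proposition 1(4), $\theta=q^+$ is invex with respect to $\eta$. It is not weakly lower semicontinuous, since $\theta(e_n,\varepsilon)=0$ for the unit vectors $e_n$, while $\theta(0,\varepsilon)=\varepsilon$.

We also need four classical results.

**Proposition 6.** *In a Banach space the following hold.*

(a) *(Krein; see [10].) The closed convex hull of a weakly compact set is weakly compact.*

(b) *(James [11].) If a closed bounded convex set is not weakly compact, then some continuous linear functional does not attain its infimum on it.*

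(c) *(Bessaga and Pełczyński; see [10].) A weakly null sequence that is bounded away from $0$ has a basic subsequence. The coordinate functionals of this subsequence are uniformly bounded.*

(d) *(Amir and Lindenstrauss [2].) If $Z$ is the closed linear span of a weakly compact set, then every bounded sequence in $Z^*$ has a pointwise convergent subsequence.*

## 3. The problem (P) for $k\le1$

The weak limit of a minimizing sequence need not be a minimizer. We take weak limits of the vector fields $\eta(x,\cdot)$ instead, and look for a zero of the limit field. The first lemma is a known consequence of inwardness (compare [14]), and we include its proof.

**Lemma 7.** *Let $v:K\to X$ satisfy $v(y)\in T_K(y)$, and let $F(y)=y+v(y)$ be $k$-Lipschitz. Suppose that*

$$k<1,\quad\text{or}\quad k=1\text{ and }K\text{ is convex and has the fixed point property.}\tag{1}$$

*Then $v$ has a zero.*

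**Proof.** Let $k<1$ and $\varepsilon=(1-k)/2$. Ekeland's principle [9] gives $y\in K$ such that

$$\|v(y)\|\le\|v(z)\|+\varepsilon\|z-y\|\qquad(z\in K).$$

Choose $z_t\in K$ with $z_t=y+tv(y)+o(t)$. Since $v(z_t)=v(y)-(z_t-y)+F(z_t)-F(y)$, we have

$$\|v(z_t)\|\le(1-t+kt)\|v(y)\|+o(t).$$

Thus $0\le-\varepsilon t\|v(y)\|+o(t)$, and $v(y)=0$.

Let $k=1$. For $z\in K$, apply the first case to the tangent field $\frac12(v(y)+z-y)$, whose constant is $\frac12$. We obtain a point $Jz\in K$ with $2Jz=F(Jz)+z$. Then

$$2\|Jz-Jz'\|\le\|Jz-Jz'\|+\|z-z'\|,$$

so $J$ is nonexpansive. A fixed point of $J$ is a zero of $v$. □

The next lemma takes the place of weak lower semicontinuity.

**Lemma 8.** *Let $\eta$ be a kernel satisfying $(L_k)$, and assume (1). Suppose that $\{\eta(x,y):x\in K\}$ is relatively weakly compact for each $y\in K$. Then, for every net $(\mu_i)$ of finitely supported probability measures on $K$, there is $\bar y\in K$ such that*

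$$\theta(\bar y)\le\limsup_i\int\theta\,d\mu_i$$

*for all functions $\theta$ that are invex with respect to $\eta$.*

**Proof.** Let $C_y$ be the closed convex hull of $\{\eta(x,y):x\in K\}$. It is weakly compact and contained in $T_K(y)$. Put

$$v_i(y)=\int\eta(x,y)\,d\mu_i(x)\in C_y.$$

By Tychonoff's theorem, there is a subnet along which $v_i(y)$ converges weakly to some $v(y)\in C_y$ for every $y$. The maps $y\mapsto y+v_i(y)$ are $k$-Lipschitz. So is $y\mapsto y+v(y)$, because the norm is weakly lower semicontinuous. Lemma 7 gives $\bar y$ with $v(\bar y)=0$.

If $\theta$ is invex, sublinearity gives

$$\theta^0(\bar y;v_i(\bar y))\le\int\theta\,d\mu_i-\theta(\bar y).$$

The function $\theta^0(\bar y;\cdot)$ is convex and continuous, hence weakly lower semicontinuous. Along the subnet, the lower limit of the left side is therefore at least $\theta^0(\bar y;0)=0$. □

We can now prove the existence theorem.

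**Theorem 9.** *Under the hypotheses of Lemma 8, let $f$ be $P$-invex with respect to $\eta$. Then:*

(a) *for each $\omega^*\in P^*$ the function $\omega^*\circ f$ attains its minimum on $K$, and (P) has a weakly efficient solution;*

(b) *the set $f(K)+P$ is closed and convex;*

(c) *for each $x\in K$ there is an efficient solution $y$ with $f(x)-f(y)\in P$.*

**Proof.** (a) Apply Lemma 8 to the Dirac measures of a minimizing sequence. There are nonzero elements $\omega^*\in P^*$, and they are positive on $\operatorname{int}P$. For these, every minimizer of $\omega^*\circ f$ is weakly efficient.

(b) A point $z$ of the closed convex hull of $f(K)+P$ can be written as $z=\lim_n(\int f\,d\mu_n+p_n)$, with finitely supported probability measures $\mu_n$ and $p_n\in P$. Lemma 8 gives $\bar y$ such that $\omega^*(f(\bar y))\le\omega^*(z)$ for all $\omega^*\in P^*$. As $P$ is closed and convex, $z\in f(\bar y)+P$.

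(c) Order $f(K)\cap(f(x)-P)$ by $P$. A nonempty chain in this set can be written as a decreasing net $(f(x_i))$. Lemma 8, applied to the Dirac measures at $x_i$, gives $\bar y$ with $\omega^*(f(\bar y))\le\inf_i\omega^*(f(x_i))$ for all $\omega^*\in P^*$. Thus $f(\bar y)$ is a lower bound of the chain, and Zorn's lemma applies. □

For $k<1$ the set $K$ in Theorem 9 need not be convex. For $k=1$ we now show that the fixed point property is necessary, by writing every nonexpansive fixed point problem on a closed bounded convex set as an invex problem.

**Lemma 10** (Cominetti, Soto and Vaisman [8]). *Let $K$ be convex with diameter $D<\infty$, and let $F:K\to K$ be nonexpansive. If $x_0\in K$, $\alpha_i\in(0,1)$ and $x_i=(1-\alpha_i)x_{i-1}+\alpha_iFx_{i-1}$, then*

$$\|x_n-Fx_n\|\le D\Big(\pi\sum_{i=1}^n\alpha_i(1-\alpha_i)\Big)^{-1/2}.$$

**Theorem 11.** *Let $K$ be closed, bounded and convex, and let $F:K\to K$ be nonexpansive. There is a Lipschitz function $\theta:X\to\mathbb R$, invex on $K$ with respect to the $1$-kernel $\eta(x,y)=Fy-y$, whose minimizers on $K$ are exactly the fixed points of $F$.*

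**Proof.** We may assume that $D=\operatorname{diam}K>0$. Put $F_t=(1-t)I+tF$. For a finite, possibly empty, sequence $\alpha=(\alpha_1,\dots,\alpha_n)$ in $(0,\frac12]$, set

$$s_\alpha=\sum_i\alpha_i,\qquad R_\alpha(y)=D^{-1}\|(I-F)F_{\alpha_n}\cdots F_{\alpha_1}y\|.$$

Each $R_\alpha$ is $(2/D)$-Lipschitz, and Lemma 10 gives $s_\alpha R_\alpha^2\le1$.

Let $\varphi(u)=e^{-2/u^2}$ for $u>0$, and $\varphi(0)=0$. On the interval $\{u>0:s_\alpha u^2\le1\}$,

$$e^{s_\alpha}\varphi(u)\le1,\qquad 0\le e^{s_\alpha}\varphi'(u)\le4u^{-3}e^{-1/u^2}\le2.$$

Hence

$$\theta(y)=\sup_\alpha e^{s_\alpha}\varphi(R_\alpha(y))\qquad(y\in K)$$

takes values in $[0,1]$ and is $(4/D)$-Lipschitz. It vanishes at the fixed points of $F$, and the empty sequence shows that it is positive elsewhere. Placing $t$ in front of $\alpha$ gives

$$\theta(F_ty)\le e^{-t}\theta(y)\qquad(0<t\le\tfrac12).\tag{2}$$

So $\inf_K\theta=0$, and the minimizers are the fixed points.

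Let $L=1+4/D$, and extend $\theta$ to $X$ by $\theta(u)=\inf_{z\in K}\{\theta(z)+L\|u-z\|\}$. Fix $y\in K$ and put $v=Fy-y$. Given $u\in X$ and $0<t\le\frac12$, choose $z\in K$ with

$$\theta(z)+L\|u-z\|\le\theta(u)+t^2.$$

Since $\theta(u)\le\theta(y)+L\|u-y\|$ and $\theta(z)\ge\theta(y)-(L-1)\|z-y\|$, we get $\|z-y\|\le2L\|u-y\|+t^2$. By (2),

$$\theta(u+tv)\le\theta(F_tz)+L\|u+tv-F_tz\|\le e^{-t}\theta(z)+L\|u-z\|+2Lt\|z-y\|.$$

Consequently,

$$\frac{\theta(u+tv)-\theta(u)}t\le\frac{e^{-t}-1}t\,\theta(z)+t+2L\|z-y\|.$$

Letting $u\to y$ and $t\downarrow0$, we obtain $\theta^0(y;Fy-y)\le-\theta(y)\le\theta(x)-\theta(y)$ for all $x\in K$. □

## 4. The problem (P) for $k>1$

We first show how a descent map with an arbitrary Lipschitz constant yields a kernel whose constant is close to $1$.

**Lemma 12.** *Let $K$ be closed, bounded and convex, let $\theta>0$ be locally Lipschitz near $K$, and let $F:K\to K$ be Lipschitz. Suppose that there are $a,C,r_0>0$, with $Cr_0^2\le1$, such that for $x,y\in K$:*

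(i) *$\theta^0(y;Fy-y)\le-a\theta(y)$;*

(ii) *if $\|x-y\|\le r_0$ and $\sigma=C\|x-y\|^2$, then $\theta^0(y;(1-\sigma)x+\sigma Fy-y)\le\theta(x)-\theta(y)$.*

*Then, for every $k>1$, some power $\theta^N$ with $N\ge1$ is invex with respect to a $k$-kernel that is Lipschitz on $K\times K$ and vanishes on the diagonal. This function has no minimizer on $K$.*

**Proof.** The last assertion follows from (i). Let $D=\operatorname{diam}K$, let $M$ be a Lipschitz constant of $F$, and fix $\varepsilon\in(0,1)$ with $1+3\varepsilon\le k$. Choose $\rho\in(0,r_0]$, put $\rho_1=\rho e^{-1/\varepsilon}$, and then choose $t\in(0,1]$, so that

$$2C\rho D+C\rho^2M\le\varepsilon,\qquad t(\varepsilon D/\rho_1+M+1)\le\varepsilon.\tag{3}$$

Let $\beta(r)$ equal $0$ for $r\le\rho_1$, $\varepsilon\log(r/\rho_1)$ for $\rho_1\le r\le\rho$, and $1$ for $r\ge\rho$. With $r=\|x-y\|$, define

$$A=x+Cr^2(Fy-x),\qquad B=y+t(Fy-y),$$

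$$y+\eta(x,y)=(1-\beta(r))A+\beta(r)B.$$

We have $B\in K$, and $A\in K$ whenever $\beta(r)<1$. So $y+\eta(x,y)\in K$. With $\gamma(r)=Cr^2(1-\beta(r))$,

$$y+\eta(x,y)=x+\beta(r)(y-x)+\gamma(r)(Fy-x)+t\beta(r)(Fy-y).\tag{4}$$

This shows that $\eta$ is Lipschitz and that $\eta(x,x)=0$.

The function $\gamma$ is bounded by $C\rho^2$ and is $2C\rho$-Lipschitz. By (3), each of the last two terms in (4) is $\varepsilon$-Lipschitz in $y$. If $0<r=\|u\|\le r'=\|u'\|$, then

$$\|\beta(r')u'-\beta(r)u\|\le\|u'-u\|+\varepsilon r\log(r'/r)\le(1+\varepsilon)\|u'-u\|.$$

The resulting bound also holds for $u=0$. Hence $\eta$ is a $k$-kernel.

Take $N\ge\max\{1,1/(at)\}$ and $\Theta=\theta^N$. By (i),

$$\Theta^0(y;B-y)\le-Nat\,\Theta(y)\le\Theta(x)-\Theta(y).$$

If $\beta(r)<1$, then (ii) and the convexity of $s\mapsto s^N$ give

$$\Theta^0(y;A-y)\le N\theta(y)^{N-1}(\theta(x)-\theta(y))\le\Theta(x)-\Theta(y).$$

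Invexity follows by sublinearity. □

**Theorem 13.** *Let $K$ be closed, bounded, convex and not norm compact, and let $k>1$. There is a real function that has no minimizer on $K$ and is invex with respect to a $k$-kernel $\eta$, where $\eta$ is Lipschitz on $K\times K$ and $\eta(x,x)=0$.*

**Proof.** If $K$ is not weakly compact, take the functional of Proposition 6(b) and $\eta(x,y)=x-y$. Assume from now on that $K$ is weakly compact. We construct a convex function that grows along an infinite path in $K$, and subtract from it a chain of increasingly deep wells.

*Step 1: Coordinates.* By the Eberlein–Šmulian theorem, after a translation $K$ contains a weakly null sequence $(w_n)$ that is bounded away from $0$. By Proposition 6(c) and the Hahn–Banach theorem, we may assume that it has uniformly bounded biorthogonal functionals $w_n^*\in X^*$. By Proposition 6(d), we may also assume that these converge pointwise on $K$. For $n\ge1$ and $y\in X$, put

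$$u_n=w_{2n},\qquad y_n=(w_{2n}^*-w_{2n+1}^*)(y),\qquad p(y)=\sup_n|y_n|.$$

The $n$th coordinate of $u_m$ is $\delta_{nm}$, and $y_n\to0$ for every $y\in K$. The seminorm $p$ satisfies $p\le\Lambda\|\cdot\|$ for some $\Lambda>0$.

For $n\ge1$ define

$$d_n(y)=\min\{p(y-z):z\in[u_n,u_{n+1}]\},\qquad h_n(y)=1+4y_{n+1}-40d_n(y).$$

The function $h_n$ is concave and $44$-Lipschitz for $p$, and

$$h_n(u_n)=1,\qquad h_n(u_{n+1})=5,\qquad h_n(u_{n+2})=-39.$$

If $(1-t)u_n+tu_{n+1}$ realizes $d_n(y)$, then $|y_{n+1}-t|\le d_n(y)$. Therefore

$$p(y-u_n)\le2d_n(y)+y_{n+1},\qquad p(y-u_{n+1})\le2d_n(y)+1-y_{n+1}.\tag{5}$$

The second inequality gives $5-h_n(y)\ge4p(y-u_{n+1})\ge0$. Together with the Lipschitz bound, this yields

$$h_n(y)<\tfrac12\ \Longrightarrow\ p(y-u_n)>\tfrac1{88}\quad\text{and, if }n\ge2,\quad 5-h_{n-1}(y)>\tfrac1{22}.\tag{6}$$

If $h_n(y)>-1$, then $d_n(y)<\frac16$, because $y_{n+1}\le1+d_n(y)$. Segments $[u_n,u_{n+1}]$ and $[u_m,u_{m+1}]$ with $|n-m|\ge2$ are at $p$-distance at least $\frac12$. Hence, for $m,n\ge1$,

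$$h_n(y)>-1\ \text{ and }\ h_m(y)>-1\ \Longrightarrow\ |n-m|\le1.\tag{7}$$

*Step 2: The objective.* Let $\lambda=10^5$. On the open convex set $\{y:\limsup_n|y_n|<\frac1{200}\}$, which contains $K$, define

$$G(y)=p(y-u_1)+\sum_{j\ge2}\lambda^{j-2}\big(y_j-\tfrac1{200}\big)^+,\qquad g(y)=G(y)-\frac12\sum_{m\ge1}\lambda^m\big(h_m(y)^+\big)^2.$$

Both sums are locally finite, the second by (7), so $g$ is locally Lipschitz. The function $G$ is convex and nonnegative, with $G(u_1)=0$ and $G(u_n)\le2\lambda^{n-2}$ for $n\ge2$. For $y,z\in K$ put

$$S_y(z)=\sum_{m\ge1}\lambda^mh_m(y)^+\big(h_m(z)-h_m(y)\big),\qquad Q_y(z)=G(z)-G(y)-S_y(z).$$

Each term $-\frac12(h_m^+)^2$ is a nondecreasing $C^1$ function of the convex function $-h_m$. So Proposition 1 gives

$$g^0(y;z-y)\le Q_y(z).\tag{8}$$

*Step 3: The descent map.* Put $h_0\equiv1$ and $H_n=\sup_{m>n}h_m$. Define

$$a_n=\big(\min\{h_n-\tfrac14,\ -\tfrac18-H_n\}\big)^+\quad(n\ge0),$$

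$$b_n=\big(\min\{\tfrac12-|h_n|,\ -\tfrac18-H_n\}\big)^+\quad(n\ge1).$$

These functions are uniformly bounded and uniformly Lipschitz. By (7), at most five of them are nonzero at any point.

Their sum is at least $\frac18$. Indeed, let $n\ge0$ be the largest index with $h_n(y)\ge-\frac14$. If $h_n(y)\ge\frac38$, then $a_n(y)\ge\frac18$. Otherwise $n\ge1$ and $b_n(y)\ge\frac18$. Therefore

$$Fy=\frac{\sum_{n\ge0}a_n(y)u_{n+1}+\sum_{n\ge1}b_n(y)u_n}{\sum_{n\ge0}a_n(y)+\sum_{n\ge1}b_n(y)}$$

defines a Lipschitz map $K\to K$.

Call $z$ a *target of index $n$* for $y$ if either $a_n(y)>0$ and $z=u_{n+1}$, or $b_n(y)>0$ and $z=u_n$. Then $Fy$ is a convex combination of targets for $y$.

*Step 4: The main estimate.* Let $x,y\in K$ with $p(x-y)\le\frac1{400}$, and let $z$ be a target of index $n$ for $y$. We claim that

$$G(x)-G(z)+S_y(z)\ge\lambda^{n-2}.\tag{9}$$

For $m>n$ we have $h_m(y)<-\frac18$, and hence also $h_m(x)<0$. By (7), only the indices $n-1$ and $n$ can contribute to $S_y$. There are three cases.

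*Case 1: $z=u_1$.* Here $n\le1$ and $h_1(y)<\frac12$. Thus $S_y(z)\ge0$, and (6) gives

$$G(x)-G(z)\ge p(x-u_1)\ge\tfrac1{88}-\tfrac1{400}\ge\lambda^{-1}.$$

*Case 2: $n\ge1$, $a_n(y)>0$ and $z=u_{n+1}$.* We have $h_n(y)>\frac14$, and (6) at the index $n+1$ gives $5-h_n(y)>\frac1{22}$. So the $n$th term of $S_y(z)$ is at least $\lambda^n/88$. The preceding term, if present, is at least $-5\cdot44\,\lambda^{n-1}$. The left side of (9) is therefore at least $\lambda^{n-1}(\lambda/88-222)\ge\lambda^{n-2}$.

*Case 3: $n\ge2$, $b_n(y)>0$ and $z=u_n$.* Now $|h_n(y)|<\frac12$, and both terms of $S_y(z)$ are nonnegative. If $y_{n+1}>\frac1{100}$, then

$$G(x)\ge\lambda^{n-1}\big(x_{n+1}-\tfrac1{200}\big)\ge\lambda^{n-1}/400.$$

If $y_{n+1}\le\frac1{100}$, then $40d_n(y)<1.54$, and (5) gives $p(y-u_n)<\frac1{11}$. Hence $h_{n-1}(y)>1$, and (6) gives $S_y(z)\ge\lambda^{n-1}/22$. In either event, the left side of (9) is at least $\lambda^{n-1}/400-2\lambda^{n-2}\ge\lambda^{n-2}$.

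This proves (9).

*Step 5: The hypotheses of Lemma 12.* Taking $x=y$ in (9), we get $Q_y(z)\le-\lambda^{-2}$ for every target $z$. By (8) and sublinearity,

$$g^0(y;Fy-y)\le-\lambda^{-2}.\tag{10}$$

Set $r_0=(880\lambda^2\Lambda)^{-1}$ and $C=2\cdot44^2\lambda^2\Lambda^2$, so that $Cr_0^2\le1$. Let $x,y\in K$ with $\|x-y\|\le r_0$, and put $s=p(x-y)$ and $\sigma=C\|x-y\|^2$. Let $z$ be a target of index $n$ for $y$.

Since $\sum_{1\le m\le n}\lambda^m\le2\lambda^n$, we have $|S_y(x)|\le440\lambda^ns\le\frac12\lambda^{n-2}$. So (9) gives

$$Q_y(z)\le G(x)-G(y)-\lambda^{n-2}\le Q_y(x)-\tfrac12\lambda^{n-2}.\tag{11}$$

The derivative of $t\mapsto\frac12(t^+)^2$ is $1$-Lipschitz, and $h_m(x),h_m(y)<0$ for $m>n$. Therefore

$$Q_y(x)\le g(x)-g(y)+44^2\lambda^ns^2\le g(x)-g(y)+\tfrac12\sigma\lambda^{n-2}.\tag{12}$$

From (8), (11) and (12),

$$g^0(y;(1-\sigma)x+\sigma z-y)\le(1-\sigma)Q_y(x)+\sigma Q_y(z)\le g(x)-g(y).$$

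By sublinearity, the same bound holds with $Fy$ in place of $z$.

Finally, let $\theta=e^g$. Then $\theta^0(y;\cdot)=\theta(y)g^0(y;\cdot)$, so (10) gives hypothesis (i) of Lemma 12. Hypothesis (ii) follows from the last bound and the inequality $\theta(y)(g(x)-g(y))\le\theta(x)-\theta(y)$. Lemma 12 completes the proof. □

The objective just constructed is only locally Lipschitz. A global Lipschitz condition does not restore existence, even in Hilbert space.

**Proposition 14.** *For $K=\{y\in\ell_2:\|y\|\le1,\ y_j\ge0\text{ for all }j\}$ and every $k>1$, the function in Theorem 13 can be chosen bounded and Lipschitz on $\ell_2$.*

**Proof.** Let $(Vy)_j=\sum_{i=1}^j2^{i-j}y_i$, so that $\|V\|\le2$. Put

$$c_j(y)=2^{-j}+(Vy)_j,\qquad q_n(y)=\Big(\sum_{j\ge n}c_j(y)^2\Big)^{1/2},\qquad\theta(y)=\sup_{n\ge1}2^{-n}\big(\tfrac14-q_n(y)\big).$$

Each $q_n$ is $2$-Lipschitz, and $q_n(y)\downarrow0$. So $\theta$ is Lipschitz, $0<\theta\le\frac18$, and the supremum is locally a finite maximum. The powers $\theta^N$, $N\ge1$, are bounded and Lipschitz, so it suffices to verify the hypotheses of Lemma 12.

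For $y\in K$ define

$$(Fy)_j=2c_j(y)\min\{1,(2-4q_j(y))^+\}.$$

Only indices with $q_j(y)<\frac12$ contribute, so $Fy\in K$. The map $y\mapsto(c_j(y))_j\in\ell_2$ is bounded and Lipschitz on $K$, and the cutoff factors are $8$-Lipschitz. Hence $F$ is Lipschitz.

Fix $y\in K$, and let $n$ attain the supremum at $y$. Then $q_n(y)<\frac14$, and $n\ge2$ because $q_1(y)\ge\frac12$. Since $c_{j+1}(y)\ge c_j(y)/2\ge0$, we have $q_{n-1}(y)\le2q_n(y)$. Comparing the terms of index $n$ and $n-1$ gives $\frac14-q_n(y)\ge\frac12-4q_n(y)$, that is, $q_n(y)\ge\frac1{12}$. In particular, $q_n$ is $C^1$ near $y$.

For $j\ge n$ we have $(VFy)_j\ge(Fy)_j=2c_j(y)$ and $(Vy)_j\le c_j(y)$. Thus

$$q_n'(y)(Fy-y)\ge q_n(y)\ge\tfrac1{12}.$$

As $\theta(y)\le2^{-n}/6$, Proposition 1(4) gives (i) with $a=\frac12$.

Now let $x\in K$, $r=\|x-y\|\le\frac1{48}$ and $\sigma=576r^2$. The inequality $\|u+w\|\le\|u\|+(\langle u,w\rangle+\frac12\|w\|^2)/\|u\|$ gives

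$$q_n(x)-q_n(y)\le q_n'(y)(x-y)+24r^2.$$

Consequently,

$$q_n'(y)\big((1-\sigma)x+\sigma Fy-y\big)\ge q_n'(y)(x-y)+\sigma\big(\tfrac1{12}-2r\big)\ge q_n(x)-q_n(y).$$

Multiply by $-2^{-n}$ and note that $2^{-n}(q_n(y)-q_n(x))\le\theta(x)-\theta(y)$. Taking the maximum over the indices $n$ that attain the supremum gives (ii). □

Combining the results of Sections 3 and 4, we obtain the classification.

**Theorem 15.** *Let $K$ be a nonempty closed bounded convex subset of a Banach space, and let $k\ge0$. Consider the statement:*

$(E_k)$ *Problem (P) has a weakly efficient solution whenever $f$ is $P$-invex with respect to some $k$-kernel on $K$.*

(a) *If $k<1$, then $(E_k)$ holds if and only if $K$ is weakly compact.*

(b) *$(E_1)$ holds if and only if $K$ is weakly compact and has the fixed point property.*

(c) *If $k>1$, then $(E_k)$ holds if and only if $K$ is norm compact.*

*Assertions (a) and (c) remain true if only Lipschitz kernels with $\eta(x,x)=0$ are admitted.*

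**Proof.** A $k$-kernel satisfies $\eta(x,y)\in K-y$. So Theorem 9 gives sufficiency in (a) and (b). For sufficiency in (c), minimize the continuous function $\omega^*\circ f$ for some $\omega^*\in P^*\setminus\{0\}$.

For necessity, fix $e\in\operatorname{int}P$. If $\theta$ is invex, then $f=\theta e$ is $P$-invex with the same kernel, and its weakly efficient solutions are the minimizers of $\theta$. Scalar counterexamples are therefore enough. Weak compactness is necessary by Proposition 6(b), with $\eta(x,y)=x-y$. The fixed point property is necessary in (b) by Theorem 11, and compactness is necessary in (c) by Theorem 13. □

These counterexamples are locally Lipschitz and take values in a line, so they are strongly compactly Lipschitz in the sense used in [17]. In the setting of that paper we obtain the following.

**Corollary 16.** *Let $K$ be a nonempty closed bounded convex subset of a reflexive space. Consider strongly compactly Lipschitz functions $f$ that are $P$-invex with respect to a continuous kernel satisfying $\eta(x,x)=0$ and $(L_k)$.*

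(a) *If $k<1$, or if $k=1$ and $K$ has the fixed point property, then every such problem (P) has a weakly efficient solution.*

(b) *If $k>1$ and $K$ is not norm compact, then some such problem has none.*

**Proof.** The hypotheses give $\|\eta(x,y)\|\le(1+k)\|x-y\|$. So the range of $\eta$ is bounded, hence relatively weakly compact, and Theorem 9 gives (a). Theorem 13 gives (b). □

The main theorem of the preprint [16] states that every nonempty closed bounded convex subset of a reflexive space has the fixed point property. By that theorem, or by [4] when $X$ is uniformly convex, part (a) holds for all $k\le1$.

## 5. Conclusions

For each $k$, we have determined the closed bounded convex sets on which invexity with respect to a $k$-kernel guarantees a weakly efficient solution. On a weakly compact convex set that is not norm compact, the critical value is $k=1$, whatever the norm. At this value the existence theorem is equivalent to the fixed point property of the set.

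In particular, the convexity of the sets $\Phi(x,\omega^*)$ in [17, Theorem 9] cannot simply be omitted on any noncompact feasible set. It can, however, be replaced by a condition on the kernel alone, and this condition does not imply weak lower semicontinuity.

Two questions are left open. The kernel in Theorem 11 need not vanish on the diagonal, and we do not know whether weak compactness alone suffices for $1$-kernels that do. We also do not know whether the globally Lipschitz objective of Proposition 14 has an analogue on every noncompact closed bounded convex set.
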